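\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\lo}{\underline{n}}
\newcommand{\hi}{\overline{n}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\vspace{2mm}\noindent{\bf #1\ \ }}

\title{Regret-Batches Tradeoffs for Gaussian Thompson Sampling:\\
Polynomially Many Arms Cost a Factor $\log N$ in Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many batches Gaussian Thompson sampling needs in an $N$-armed stochastic bandit with horizon $T$, when it is run without arm elimination and with a constant variance parameter $\alpha\ge1$. We prove lower bounds for every adaptive choice of batch sizes and upper bounds on fixed grids. For $N=T^{\nu}$ with constant $\nu\in(0,1)$, they show that $M\ge4\ln T$ batches of Thompson sampling are worth $\Theta(M/\log N)$ batches of an optimal algorithm, up to a factor $\exp(O((\log\log T)^2))$ in the regret. In this regime $\Theta(\log T\log\log T)$ batches are necessary and sufficient for worst-case regret $\tilde O(\sqrt{NT})$, exponentially more than the $\Theta(\log\log T)$ needed by elimination. In particular, every schedule with $O(\log T)$ batches, including doubling, loses a factor polynomial in $N$.
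\end{abstract}

\section{Introduction}

Thompson sampling (TS)~\cite{Thompson33} is among the most widely used methods for online decisions. It performs well empirically~\cite{CL11}, and its regret is nearly optimal if the posterior is updated after every pull~\cite{AG17}. In clinical trials and large online experiments, however, the posterior can be updated only a few times.

Karpov and Zhang~\cite{KZ21} studied the resulting tradeoff between regret and the number of batches. For two arms they showed that TS with a pruning step nearly attains the optimal tradeoffs, and they expected the same for any number of arms under suitable parameters. They regarded pruning as a device for the analysis: in their experiments, TS with the standard variance did about as well without it. This suggests that plain TS is already an optimal batched algorithm.

We show that it is not when there are many arms, however the batch sizes are chosen, and we quantify the loss.

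\para{Multi-Armed Bandits.}
There are $N$ arms and $T\ge2N\ge4$ pulls. Arm $i$ gives i.i.d.\ rewards with mean $\mu_i\in[0,1]$ and $1$-sub-Gaussian noise. Let $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$. If $\pi_t$ is the arm pulled at time $t$, the regret is $\Reg=\sum_{t\le T}\Delta_{\pi_t}$. Pulls are made in batches, and rewards are revealed when a batch ends. The notation $\tilde O$ hides powers of $\ln T$.

Our lower bounds use only \emph{spike instances}, in which one arm has mean $1/2+\Delta$ with $0<\Delta\le1/4$ and all others have mean $1/2$. They hold both for Bernoulli rewards and for Gaussian rewards of unit variance.

\para{Thompson Sampling.}
Gaussian TS gives an arm with $n$ revealed rewards and empirical mean $\hat\mu$ the distribution $\N(\hat\mu,\alpha/n)$. It pulls each arm with the probability that a sample from that arm's distribution is the largest. Throughout, $\alpha$ is a constant. The standard choice $\alpha=1$ is the exact flat-prior posterior for unit-variance Gaussian rewards. The only remaining freedom is the \emph{batching rule}, which decides when each batch ends.

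\para{Our Contributions.}
We prove lower bounds for every batching rule and every constant $\alpha>0$, and upper bounds on fixed grids for $\alpha\ge1$. For $N=T^\nu$ with constant $\nu\in(0,1)$, $\alpha\ge1$ and $M\ge4\ln T$ batches, they give the following worst-case rates, up to factors $\exp(O((\ln\ln T)^2))$. In the first column, $\Delta$ is the gap between the two best arms.

\begin{center}
\begin{tabular}{lll}
\toprule
 & instance-dependent & instance-independent\\
\midrule
best algorithm~\cite{GHRZ19} & $(N/\Delta)\,T^{\Theta(1/M)}$ & $\sqrt{NT}\;T^{\exp(-\Theta(M))}$\\
TS with the best batching rule & $(N/\Delta)\,T^{\Theta(\ln N/M)}$ & $\sqrt{NT}\;T^{\exp(-\Theta(M/\ln N))}$\\
\bottomrule
\end{tabular}
\end{center}

In both columns $M$ is replaced by $M/\ln N$. In this regime TS needs $\Theta(\log T\log\log T)$ batches for regret $\tilde O(\sqrt{NT})$, and with $O(\log T)$ batches it is polynomially suboptimal under both criteria. The instance-dependent bounds (Section~\ref{sec:dep}) also match in this sense for smaller $N$; the instance-independent bounds (Section~\ref{sec:indep}) need not. We regard the lower bounds as the main contribution.

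The factor $\ln N$ has a simple heuristic explanation. Among $N$ similar arms, the winning sample lies about $\sqrt{2\ln N}$ standard deviations above its mean. The probability of pulling an arm therefore depends on its count $n$ roughly like $n^{-\ln N}$, and a batch feeds only a thin slice of the least-pulled arms. The difficulty is that a rule could try to keep all arms in one slice, by aligning their counts with small batches before each large one. We show that reward noise defeats every such attempt (Section~\ref{sec:window}).

\para{Related Work.}
Perchet et al.~\cite{PRCS16} found the optimal tradeoffs for two arms, up to logarithmic factors. Gao et al.~\cite{GHRZ19} and Esfandiari et al.~\cite{EKMM21} extended them to $N$ arms using elimination. In particular, $\Theta(\log\log T)$ batches are necessary and sufficient for nearly minimax regret. Our last step, from the growth of pull counts to regret, follows the pattern of the lower bounds in~\cite{PRCS16,GHRZ19}.

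The closest works are~\cite{KZ21} and those of Karbasi et al.~\cite{KMS21} and Kalkanl{\i} and \"Ozg\"ur~\cite{KO21b}. The latter two retain the sequential regret rates with adaptive rules that use $O(N\log T)$ batches in the worst case. Karbasi et al.\ observe experimentally that the batch count of their rule is linear in $N$. Asymptotic results for a fixed number of arms appear in~\cite{KO21a,FG21}. None of these works proves a lower bound showing that many arms force TS to use more batches than other algorithms. Our upper bounds compare posterior samples with thresholds, an idea from Agrawal and Goyal~\cite{AG17}.

\section{Instance-Dependent Tradeoff}\label{sec:dep}

We follow the notation of~\cite{KZ21}. Before batch $r$, arm $i$ has $T_i^{(r)}$ pulls and empirical mean $\mu_i^{(r)}$, and $T^{(r)}=\sum_iT_i^{(r)}$. The batch has length $B_r=T^{(r+1)}-T^{(r)}$. Let $Q$ be the standard Gaussian upper tail. The letters $C$ and $c$ denote large and small positive constants that depend only on $\alpha$. We write
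\[
\ell=\ln T,\qquad \Lambda=\ln N,\qquad s=\ln\ln N,\qquad \xi=e^{Cs^2}\ell^{C}.
\]

\begin{algorithm}[t]
\caption{Batched-TS$(N,T,\alpha)$}\label{alg}
pull each arm once; $r\gets1$\;
\While{$T^{(r)}<T$}{
let $X_i^{(r)}\sim\N(\mu_i^{(r)},\alpha/T_i^{(r)})$ be independent, and $q_i^{(r)}\gets\Pr[X_i^{(r)}>\max_{j\ne i}X_j^{(r)}]$\;
the batching rule selects $B_r\in\{1,\dots,T-T^{(r)}\}$\;
make $B_r$ pulls according to $q^{(r)}$ and observe their rewards; $r\gets r+1$\label{ln:pull}\;
}
\end{algorithm}

Algorithm~\ref{alg} is the procedure we analyze. Three comments apply to the whole paper.
\begin{enumerate}
\item Line~\ref{ln:pull} may pull arm $i$ exactly $B_rq_i^{(r)}$ times, rounded up or down. With the grids of~\cite{KZ21}, this gives their two algorithms without pruning.
\item Alternatively, Line~\ref{ln:pull} may use the first $B_r$ terms of an i.i.d.\ sequence drawn from $q^{(r)}$. The rule may inspect this sequence before choosing $B_r$, as the rule of~\cite{KMS21} does.
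\item In both cases the rule may be randomized and may use all revealed rewards. It \emph{uses at most $M$ batches} if $T^{(M+1)}=T$ always. Batches after time $T$ are regarded as empty.
\end{enumerate}

\para{Analysis.}

\begin{theorem}\label{thm:dep}
(a) Let $\alpha>0$ be constant. For every batching rule that uses at most $M$ batches, there is a spike instance on which
\[
\bE[\Reg]\ \ge\ \frac1\xi\,\min\Big\{N,\ (T/N)^{\frac{c}{1+M/\ln N}}\Big\}\cdot\frac N\Delta .
\]
(b) Let $\alpha\ge1$ be constant and $M\ge4\ln(T/N)$. There is a fixed grid with at most $M$ batches such that, on every instance with a unique best arm,
\[
\bE[\Reg]=\tilde O\Big((T/N)^{\frac{4\ln N}{M}}\sum_{i:\Delta_i>0}\frac1{\Delta_i}\Big).
\]
\end{theorem}

When $N$ exceeds every power of $\ln T$ we have $\xi=N^{o(1)}$, which gives the following corollary.

\begin{corollary}\label{cor:dep}
Let $\alpha\ge1$ be constant and $(\ln T)^{\omega(1)}\le N\le T^{1-\Omega(1)}$. Every rule with $O(\log T)$ batches has regret at least $N^{1+\Omega(1)}/\Delta$ on some spike instance. For regret $\tilde O(\sum_{\Delta_i>0}1/\Delta_i)$ on all instances with a unique best arm, $O(\frac{\log N\log T}{\log\log T})$ batches suffice and $\Omega(\frac{\log N\log T}{(\log\log T)^2})$ are necessary.
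\end{corollary}

Let $S_i(n)$ be the sum of the first $n$ centered rewards of arm $i$, and let $d_i^{(r)}=T_i^{(r+1)}-T_i^{(r)}$. Define $\E=\E_1\cap\E_2$, where
\begin{align*}
\E_1&=\big\{\forall i,\ \forall\,0\le n<n'\le T:\ |S_i(n')-S_i(n)|\le4\sqrt{(n'-n)\ell}\big\},\\
\E_2&=\big\{\forall i,r:\ |d_i^{(r)}-B_rq_i^{(r)}|\le4(B_rq_i^{(r)}\ell)^{1/2}+8\ell\big\}.
\end{align*}
Each event fails with probability at most $2T^{-5}$. For $\E_1$ this follows from the sub-Gaussian tail bound and a union bound. For $\E_2$ use Bernstein's inequality and a union bound over $i$, $r$ and all possible values of $B_r$.

\para{The Upper Bound.}
Dividing rewards by $\sqrt\alpha$, we may take $\alpha=1$. We may also assume that $T$ is large. The complement of $\E$ contributes $O(1)$ to the expected regret. Put $\zeta_i(n)=S_i(n)/\sqrt n$ and
\[
P_i(n,\tau)=Q\big(\sqrt n(\Delta_i+\tau)-\zeta_i(n)\big).
\]
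This is the probability that the sample of arm $i$ exceeds $\mu_*+\tau$ after $n$ pulls. On $\E$,
\begin{equation}\label{eq:resolved}
\sqrt n\,(\Delta_i+\tau)\ge10\sqrt\ell\quad\Longrightarrow\quad P_i(n,\tau)\le T^{-18}.
\end{equation}
The first lemma bounds how much $P_i$ can grow when the arm is pulled further and the threshold is lowered.

\begin{lemma}\label{lem:W}
There are random variables $W_i\ge1$ with $\bE[W_i\mathbf 1_\E]=O(\ell^{10})$ such that the following hold on $\E$, for all $1\le n\le n'\le T$, $\tau\ge0$, $\eps\in[0,1/4]$ and $\tau'\ge(1-\eps)\tau$.
\begin{enumerate}
\item[(i)] $P_i(n',\tau')\le\big(W_i\,(P_i(n,\tau)+T^{-10})\big)^{1-2\eps}$.
\item[(ii)] If $\Delta_i=0$ and $n\tau^2\le1/\ell$, then $P_i(n,\tau)\ge1/W_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $i$. Consider the $O(\ell^4)$ integers $\lceil(1+c/\ell^3)^j\rceil$ in $[1,T]$. For two of them, $m\le m'$, put $g=\zeta(m)$ and $g'=(S(m')-S(m))/\sqrt{m'-m}$, with $g'=0$ if $m=m'$. Let $Z$ be the maximum of $\sqrt{g^2+g'^2}$ over all pairs, and let $W=C\sqrt\ell\,e^{Z^2/2}$.

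The variables $g,g'$ are independent and $1$-sub-Gaussian, so $\bE\exp((1-1/\ell)(g^2+g'^2)/2)\le\ell$. On $\E$ we have $g^2+g'^2\le32\ell$, and hence $\bE[e^{(g^2+g'^2)/2}\mathbf 1_\E]\le e^{16}\ell$. Summing over pairs gives the bound on $\bE[W\mathbf 1_\E]$.

Round $n,n'$ down to such integers $m,m'$, and put $\rho=\sqrt{n/n'}$. Since $|\rho^2-m/m'|\le c/\ell^3$, for small $c$ the event $\E$ gives
\[
|\zeta(n)-g|\le1/\ell,\qquad\big|\zeta(n')-\rho g-\sqrt{1-\rho^2}\,g'\big|\le1/\ell .
\]
In (ii) we thus have $P(n,\tau)\ge Q(Z+2/\sqrt\ell)\ge1/W$.

For (i), put $a=\sqrt n(\Delta+\tau)$, $z=\min\{a-g,5\sqrt\ell\}$ and $z'=(1-\eps)a/\rho-\rho g-\sqrt{1-\rho^2}\,g'$. Then $P(n',\tau')\le Q(z'-1/\ell)$ and
\[
\theta:=P(n,\tau)+T^{-10}\ge Q(z+1/\ell)\ge c\,\ell^{-1/2}e^{-\max\{z,0\}^2/2}.
\]
If $z\le Z$, then $W\theta\ge1$ and (i) is trivial. Otherwise put $\omega^2=(1-\eps)^2-\rho^2(1-2\eps)$ with $\omega\ge0$. Two applications of Cauchy--Schwarz give
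\begin{gather*}
(1-\eps)z-\rho z'\le(\rho^2-1+\eps)g+\rho\sqrt{1-\rho^2}\,g'\le\omega Z,\\
\rho\sqrt{(1-2\eps)(z^2-Z^2)}+\omega Z\le(1-\eps)z .
\end{gather*}
Hence $z'\ge\sqrt{(1-2\eps)(z^2-Z^2)}$. So $P(n',\tau')=O(e^{-(1-2\eps)(z^2-Z^2)/2})$, which is at most $(W\theta)^{1-2\eps}$ when the constant in $W$ is large.
\end{proof}

Let $\tau_1\ge\tau_2\ge\dots>0$ be thresholds with $\tau_1\ge10\sqrt\ell$. They are used only in the analysis and may depend on all rewards. For a large constant $C_1$, call batch $r$ \emph{long} if, for some $\eps\in[0,1/4]$,
\[
\tau_{r+1}\ge(1-\eps)\tau_r\qquad\text{and}\qquad B_r\ge C_1\ell^2N^{4\eps}\sum_i\frac{W_i}{(\Delta_i+\tau_{r+1})^2}.
\]

\begin{lemma}\label{lem:long}
If $\E$ holds and batches $1,\dots,r$ are long, then every arm with $\Delta_i\ge20\ell^2\tau_r$ has $q_i^{(r+1)}=O(\ell W_i/(B_r\Delta_i^2))$.
\end{lemma}

\begin{proof}
Write $P_i^{(j)}=P_i(T_i^{(j)},\tau_j)$. We first show by induction that $\sum_iP_i^{(j)}\le1/2$ for $j\le r+1$. By \eqref{eq:resolved} this holds whenever $\tau_j\ge10\sqrt\ell$, and in particular for $j=1$.

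Suppose it holds for $j$. An arm wins if its sample is the only one above $\mu_*+\tau_j$, so $q_i^{(j)}\ge P_i^{(j)}/2$. By $\E_2$,
\begin{equation}\label{eq:fed}
P_i^{(j)}\le4\big(T_i^{(j+1)}+16\ell\big)/B_j .
\end{equation}
Let $\tau_{j+1}<10\sqrt\ell$. Every arm with $T_i^{(j+1)}<100\ell/(\Delta_i+\tau_{j+1})^2$ then satisfies
\begin{equation}\label{eq:theta}
P_i^{(j)}+T^{-10}\le\theta_i:=\frac{C_1\ell^2}{16B_j(\Delta_i+\tau_{j+1})^2},\qquad\text{where}\quad\sum_iW_i\theta_i\le\frac{N^{-4\eps}}{16}.
\end{equation}
Apply Lemma~\ref{lem:W}(i) to these arms and \eqref{eq:resolved} to the rest. By concavity,
\[
\sum_iP_i^{(j+1)}\le T^{-17}+N^{2\eps}\Big(\sum_iW_i\theta_i\Big)^{1-2\eps}\le\frac12 .
\]

Now let $\Delta_i\ge20\ell^2\tau_r$, so that $\tau_r\le1$. A best arm has at least $1/(\ell\tau_r^2)$ pulls after batch $r$, since otherwise Lemma~\ref{lem:W}(ii) would contradict \eqref{eq:theta} for $j=r$. Its next sample is therefore below $\mu_*-10\ell\tau_r$ with probability at most $T^{-18}$. With $n=T_i^{(r+1)}$ we get
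\[
q_i^{(r+1)}\le P_i(n,-10\ell\tau_r)+T^{-18}.
\]
If $n\ge400\ell/\Delta_i^2$, the claim follows from \eqref{eq:resolved}. Otherwise \eqref{eq:fed} and Lemma~\ref{lem:W}(i) with $\eps=0$ give $P_i(n,\tau_r)=O(\ell W_i/(B_r\Delta_i^2))$. Moving the threshold from $\tau_r$ to $-10\ell\tau_r$ shifts the argument of $Q$ by at most $11/\sqrt\ell$. The claim follows because $Q(x-11/\sqrt\ell)=O(Q(x)+T^{-10})$ uniformly in $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}(b)]
We may assume $M\le\ell^2$, since the factor $(T/N)^{4\Lambda/M}$ is already constant there. Let $\gamma=(T/N)^{1/M}$ and $B_r=\lceil N\gamma^r\rceil$, with the last batch cut at time $T$. Let $\eps=\ln\gamma\le1/4$, let $\Delta$ be the smallest positive gap, and put
\[
\Gamma=20C_1\ell^4N^{4\eps}\sum_i\frac{W_i}{\max\{\Delta_i,\Delta\}},\qquad
\tau_r=\max\Big\{\frac{\Gamma}{N\gamma^{r-1}},\ \frac{\Delta}{20\ell^2}\Big\}.
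\]
We have $(\Delta_i+\tau_{r+1})^2\ge\tau_{r+1}\max\{\Delta_i,\Delta\}/(20\ell^2)$ and $\Gamma/\tau_{r+1}\le N\gamma^r$. So every batch but the last is long.

The first batch and the initialization cost $O(N)$. Consider batch $r+1$ on $\E$. Arms with $0<\Delta_i<20\ell^2\tau_r$ exist only if $\tau_r=\Gamma/(N\gamma^{r-1})$, and they cost at most $20\ell^2\tau_rB_{r+1}=O(\ell^2\Gamma)$. By Lemma~\ref{lem:long} and $\E_2$, each other suboptimal arm costs $O(\ell W_i/\Delta_i)$. The total is $O(M\ell^2\Gamma)$. Take expectations and use $N^{4\eps}=(T/N)^{4\Lambda/M}$.
\end{proof}

\para{The Lower Bound.}
We study the \emph{null instance}, in which all means are $1/2$. With constants $c_0,C_0$ fixed in Section~\ref{sec:window}, put
\[
L=\lfloor c_0\Lambda\rfloor,\qquad p=e^{-C_0s^2},\qquad\varphi=\frac{p}{100\Lambda},\qquad n_0=\frac\ell p .
\]
Let $\lo_r$ be the $\lceil\varphi N\rceil$-th smallest of the counts $T_i^{(r)}$, and let $\hi_r=T^{(r)}/(\varphi N)$. Both are nondecreasing in $r$. Arm $i$ is \emph{central at $r$} if $\lo_r\le T_i^{(r)}\le\hi_r$. All but $2\varphi N$ arms are central at $r$.

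The \emph{increment} of arm $i$ in batch $r$ is $\ln(T_i^{(r+1)}/T_i^{(r)})$. A list of increments is \emph{$H$-lopsided} if either some term is at least $H$, or all terms but the two largest sum to at most $H/10$. The next lemma is the core of the paper. It says that, unless some increment is very large, there is a central arm for which $L$ consecutive batches amount to just two.

\begin{lemma}\label{lem:window}
Let $N\ge\ell^C$ and $M\le N$. On the null instance, the following holds with probability at least $1/2$, simultaneously for all $r\le M$ and all integers $H\in[30,2\Lambda]$. If $\lo_r\ge n_0$ and $T^{(j+1)}\le N^2\lo_j$ for $r\le j<r+L$, then some arm is central at each of $r,\dots,r+L$ and has $H$-lopsided increments in batches $r,\dots,r+L-1$.
\end{lemma}

We prove it in Section~\ref{sec:window}. The following lemma turns lagging arms into regret.

\begin{lemma}\label{lem:change}
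Let $N$ be large, and let $\Psi>0$ be increasing with $\Psi(x/2)\ge\Psi(x)/2$. Suppose that on the null instance, with probability at least $1/2$, some $r$ has $\hi_{r+1}>\Psi(\lo_r)$. Then for some $x\ge1$, a spike instance with $\Delta=1/(4\sqrt x)$ has $\bE[\Reg]\ge c\varphi^3\ell^{-2}\Delta N\Psi(x)$.
\end{lemma}

\begin{proof}
For the first such $r$, round $\lo_r$ up to a power of two. Some value $x$ occurs with probability at least $1/(8\ell)$. Let $A_i$ be the event that some batch $r$ has
\[
T_i^{(r)}\le x,\qquad T^{(r+1)}\ge\varphi N\Psi(x)/2,\qquad T_i^{(r+1)}\le T^{(r+1)}/2 .
\]
When the value $x$ occurs, $A_i$ holds for at least $\varphi N-1$ arms. So some $i$ has $\Pr_0[A_i]\ge\varphi/(16\ell)$, where $\Pr_0$ refers to the null instance.

Raise $\mu_i$ by $\Delta$ and call the new law $\Pr_1$. The event $A_i$ depends on the rewards of arm $i$ only through the first $x$. For one reward, the likelihood ratio $d\Pr_0/d\Pr_1$ has second moment $1/(1-4\Delta^2)$ (Bernoulli) or $e^{\Delta^2}$ (Gaussian) under $\Pr_1$. For $x$ rewards the second moment is thus at most $2$, and Cauchy--Schwarz gives $\Pr_1[A_i]\ge\Pr_0[A_i]^2/2$. On $A_i$ the regret is at least $\Delta\varphi N\Psi(x)/4$.
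\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dep}(a)]
Let $F$ be the minimum in the statement. If $F\le\xi/32$, the initialization alone gives the bound with $\Delta=1/4$. Otherwise $N$ is large, the hypotheses of Lemma~\ref{lem:window} hold, and $F\ge\max\{n_0,e^{30}\}$. Let $K=\lceil M/L\rceil$. For small $c$ we have $F^{6K}\le T/N$.

Suppose that the event of Lemma~\ref{lem:window} holds and that $\hi_{r+1}\le F\lo_r$ for all $r$. Then $T^{(r+1)}\le N^2\lo_r$ for all $r$. Let $r_0$ be the first index with $\lo_{r_0}\ge n_0$, or $M+1$ if there is none. As $\lo_1=1$, we have $r_0\ge2$ and $\hi_{r_0}\le Fn_0\le F^2$.

For $r_0\le r\le M$, take the arm $i$ given by the lemma for $H=\lfloor\ln F\rfloor+1$. It is central, so each of its increments is at most $\ln F<H$. Its increments therefore sum to at most $2\ln F+H/10\le3\ln F$, and
\[
\hi_{r+L}\le F\,T_i^{(r+L)}\le F^4\,T_i^{(r)}\le F^4\,\hi_r .
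\]
Iterating gives $T/N<\hi_{M+1}\le F^{2+4K}\le T/N$, a contradiction. So Lemma~\ref{lem:change} applies with $\Psi(x)=Fx$. It gives regret $\Omega(\varphi^3\ell^{-2}FN/\Delta)$, as required.
\end{proof}

\section{Instance-Independent Tradeoff}\label{sec:indep}

For worst-case regret a rule can afford very long early batches, since the counts may lag far behind at first. The same lemmas apply with a different function $\Psi$ and a different grid.

\para{Analysis.}

\begin{theorem}\label{thm:indep}
(a) Let $\alpha>0$ be constant. For every batching rule that uses at most $M$ batches, there is a spike instance on which
\[
\bE[\Reg]\ \ge\ \frac1\xi\,\sqrt{NT}\cdot\min\{N,T/N\}^{\exp(-C(1+M/\ln N))}.
\]
(b) Let $\alpha\ge1$ be constant. There is a fixed grid with at most $M$ batches such that, on every instance,
\[
\bE[\Reg]=\tilde O\Big(\sqrt{NT}\cdot(T/N)^{\exp(-M/(4\ln T))}\Big).
\]
\end{theorem}

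\begin{proof}
(a) Let $\Xi=\min\{N,T/N\}$ and write the claimed bound as $\sqrt{NTF}/\xi$. If $\sqrt F\le c\xi$, it follows from the classical $\Omega(\sqrt{NT})$ lower bound for all algorithms on spike instances~\cite{ACFS02}, whose proof applies to both reward families. Otherwise the hypotheses of Lemma~\ref{lem:window} hold and $F\ge\max\{n_0,e^{30}\}$. With $K=\lceil M/L\rceil$ and $C$ large, we have $\ln F\le16^{-K-1}\ln\Xi$.

Put $n_*=FT/(\varphi N)$, $\Psi(n)=\sqrt{n_*n}$ and $G(n)=\ln(n_*/n)$. Then $G(\Psi(n))=G(n)/2$, and $G(\hi_r)\ge G(\hi_{M+1})=\ln F\ge30$ for all $r$.

Suppose that the event of Lemma~\ref{lem:window} holds and that $\hi_{r+1}\le\Psi(\lo_r)$ for all $r$. Let $r_0$ be the first index with $G(\lo_{r_0})\le\frac12\ln\Xi$, or $M+1$ if there is none. Since $n_*\ge F\Xi$, we have $r_0\ge2$, and so $G(\hi_{r_0})\ge\frac14\ln\Xi$.

Fix $r$ with $r_0\le r\le M$. For all $j\ge r$ we have $\lo_j\ge F\ge n_0$ and $T^{(j+1)}\le N\Xi^{1/4}\lo_j\le N^2\lo_j$. Let $D=G(\hi_r)$. From $\lo_r\le\hi_r\le\Psi(\lo_r)$ we get $D\le G(\lo_r)\le\min\{2D,\Lambda/2\}$.

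Take the arm $i$ given by Lemma~\ref{lem:window} for $H=\lfloor D\rfloor+1$. It is central, so $T_i^{(j+1)}\le\Psi(T_i^{(j)})$ in each of the $L$ batches. Thus one batch at most halves $G(T_i^{(j)})$, and every increment is at most $G(\lo_r)/2\le D<H$. Lopsidedness now gives
\[
G(T_i^{(r+L)})\ge\frac D4-\frac H{10}\ge\frac D8,\qquad\text{so}\qquad G(\hi_{r+L})\ge\frac{G(\hi_r)}{16}.
\]
Iterating gives $\ln F\ge\frac14\cdot16^{-K}\ln\Xi$, a contradiction. So Lemma~\ref{lem:change} applies, and it gives regret $\Omega(\varphi^3\ell^{-2}N\sqrt{n_*})=\Omega(\varphi^3\ell^{-2}\sqrt{NTF})$.

(b) As before we take $\alpha=1$ and $T$ large. The bound is trivial for $M=1$, and its last factor is already constant at $M=\lfloor\ell^2\rfloor$. So assume $2\le M\le\ell^2$. Put $W=\sum_iW_i$ and
\[
\delta_r=\frac12\Big(1-\frac1{4\ell}\Big)^{r-1}\ln\frac TN,\qquad
B_r=\Big\lceil\frac{Te^{-\delta_r}}M\Big\rceil\ \ (r<M),\qquad
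\tau_r=C\ell e^{\delta_r}\sqrt{\frac{MW}T}.
\]
Batch $M$ takes the remaining pulls, and we stop earlier if time $T$ is reached. Then $\tau_1\ge10\sqrt\ell$. With $\eps=\delta_r/(4\ell)\le1/8$ we have $\tau_{r+1}\ge(1-\eps)\tau_r$ and $N^{4\eps}\le e^{\delta_r}$. So for large $C$ every batch but the last is long.

The first batch and the initialization cost $O(\sqrt{NT})$. On $\E$, by Lemma~\ref{lem:long} and $B_r\ge W/\tau_r^2$, batch $r+1$ costs $O(\ell^2\tau_rB_{r+1}+\ell N)$. This is $\tilde O(\sqrt{WT})$ if $r+1<M$, and $\tilde O(\sqrt{WT}e^{\delta_{M-1}})$ if $r+1=M$. Finally, $\bE[\sqrt W\mathbf 1_\E]=\tilde O(\sqrt N)$ and $\delta_{M-1}\le e^{-M/(4\ell)}\ln(T/N)$.
\end{proof}

\begin{corollary}\label{cor:indep}
Let $\alpha\ge1$ and $\nu\in(0,1)$ be constants and $N=\lceil T^\nu\rceil$. Algorithm~\ref{alg} can attain worst-case regret $\tilde O(\sqrt{NT})$ with $O(\log T\log\log T)$ batches, and every rule that attains it uses $\Omega(\log T\log\log T)$ batches. Every rule with $O(\log T)$ batches has worst-case regret at least $N^{\Omega(1)}\sqrt{NT}$.
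\end{corollary}

Indeed, take $M=\lceil4\ell\ln\ell\rceil$ in (b). By (a), regret $\tilde O(\sqrt{NT})$ requires $\ell\,e^{-C(1+M/\Lambda)}=O(\ln^2\ell)$. If $M=O(\ell)$, the exponent in (a) is bounded below by a positive constant.

\section{Growth of the Counts over $\Theta(\log N)$ Batches}\label{sec:window}

This section proves Lemma~\ref{lem:window}. Throughout, $N$ is sufficiently large. We subtract $1/2$ from the null rewards and divide by $\sqrt\alpha$. Rewards are then centered with some fixed variance $\sigma^2>0$, and an arm with count $n$ and reward sum $S$ has distribution $\N(S/n,1/n)$. Its \emph{state} is
\[
(w,v)=\big(\Lambda\ln n,\ \sqrt\Lambda\,S/\sqrt n\big).
\]

Let $\kappa=25$. A function $u:\mathbb R^2\to\mathbb R$ is \emph{admissible} if, for all $w,v$ and $h>0$, both $u(w,v+h)-u(w,v)$ and $u(w,v)-u(w+h,v)$ lie in $[h/\kappa,\kappa h]$. An integer $d\ge0$ is \emph{consistent} with $u$ at state $(w,v)$ if
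\[
\big|\ln(1+d/n)-\ln(1+e^{u(w,v)})\big|\le\Lambda^{-8}.
\]

We replace the other arms and the batching rule by a game. Admissible functions $u_1,\dots,u_L$ are fixed in advance. In batch $r$ an adversary, who knows the past, chooses a number of pulls consistent with $u_r$ at the current state. The arm then receives that many fresh rewards.

\begin{lemma}\label{lem:single}
There are constants $c_0\in(0,1)$ and $C_0\ge1$ with the following property. Let $30\le H\le2\Lambda$, and let the arm start with $n\ge1/p$ and $|v|\le\Lambda$. For all admissible $u_1,\dots,u_L$ and every adversary, its $L$ increments are $H$-lopsided with probability at least $p$.
\end{lemma}

\para{From One Arm to Many.}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Call an arm \emph{tame} if $|v|\le\Lambda/8$ at every count $n\le T$. By the sub-Gaussian maximal inequality on dyadic ranges of $n$, an arm fails to be tame with probability $O(\ell N^{-c})$. Since $N\ge\ell^C$ and $\varphi=N^{-o(1)}$, Markov's inequality shows that, with probability $1-o(1)$, all but $\varphi N$ arms are tame. The event $\E_2$ also has probability $1-o(1)$.

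\emph{Step 1: each batch is described by an admissible function.}
Consider a nonempty batch $j$ with $\lo_j\ge n_0$ and $B_j\le N^2\lo_j$. Write $n_i$ for the counts, $z_i=S_i/\sqrt{n_i}$ and $b=\sqrt\Lambda/2$. Note that $N^{-1/4}\le Q(b)\le N^{-1/8}$. Call the $\lceil\sqrt N\rceil$ arms with the largest values of $(z_i+b)/\sqrt{n_i}$ \emph{exposed}, and let $\tau$ be the smallest of their values. Let $Y$ be the maximum of $\tau$ and independent copies of all $N$ samples $X_1,\dots,X_N$.

Let arm $i$ be tame, central and not exposed, and put $q_i'=\Pr[X_i>Y]=\bE\,Q(Y\sqrt{n_i}-z_i)$. The copy of $X_i$ is at most $\tau$ with probability at least $1-Q(b)$. All exposed samples are at most $\tau$ with probability at most $(1-Q(b))^{\sqrt N}$. Splitting on whether $X_i>\tau$ gives
\begin{equation}\label{eq:qprime}
q_i'\le q_i^{(j)}\le\frac{q_i'}{1-Q(b)}+e^{-N^{1/4}}.
\end{equation}
Moreover $Y\sqrt{n_i}\ge\tau\sqrt{n_i}\ge z_i+b\ge3\sqrt\Lambda/8$. In particular $\tau>0$.

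On the rectangle $3\sqrt\Lambda/8\le e^{w/(2\Lambda)}\le3\sqrt\Lambda$, $|v|\le\Lambda/8$, define
\[
\chi(w,v)=\ln Q\big(e^{w/(2\Lambda)}-v/\sqrt\Lambda\big).
\]
Since $x\le-Q'(x)/Q(x)\le x+1$ for $x\ge0$, both $\partial_v\chi$ and $-\partial_w\chi$ lie in $[3/64,6]$. Extend $\chi$ to the plane by $\chi(w,v)=\chi(\bar w,\bar v)-(w-\bar w)+(v-\bar v)$, where $(\bar w,\bar v)$ is the nearest point of the rectangle. Slope bounds are preserved by taking the logarithm of a mixture of exponentials, so
\[
u(w,v)=\ln\Big(B_j\,\bE\,e^{\chi(w+2\Lambda\ln Y,\ v)}\Big)-\frac w\Lambda
\]
is admissible.

At the state of arm $i$, the integrand equals $Q(Y\sqrt{n_i}-z_i)$ unless $Y\sqrt{n_i}>3\sqrt\Lambda$, in which case both are at most $N^{-4}$. With \eqref{eq:qprime} and $B_j/n_i\le N^2$ we get $|B_jq_i^{(j)}/n_i-e^u|=O(N^{-1/8})(1+e^u)$. On $\E_2$, since $n_i\ge\ell/p$, it follows that
\begin{equation}\label{eq:follow}
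\big|\ln(1+d_i^{(j)}/n_i)-\ln(1+e^u)\big|=O(N^{-1/8}+\sqrt p)\le\Lambda^{-9}.
\end{equation}
For an empty batch, the bound $\Lambda^{-9}$ holds for tame arms with $u(w,v)=v-w-2\Lambda$.

\emph{Step 2: few functions suffice.}
Fix $r$ and $H$, and condition on the history before batch $r$. If the conditions of the lemma hold, then $T^{(r+L)}\le N^{2L}\lo_r$. So during these $L$ batches the states of tame central arms lie in a rectangle that is determined by $\lo_r$ and has sides at most $2\Lambda^3$.

For admissible $u$, the function $\min\{\ln(1+e^u),3\Lambda\}$ takes values in $[0,3\Lambda]$ and is $\kappa$-Lipschitz in each variable. By discretizing its domain and range, we obtain a set $\mathcal U$ of $\exp(\Lambda^{O(1)})$ admissible functions that approximates all these truncated functions within $\Lambda^{-9}$ on the rectangle. The truncation is inactive in \eqref{eq:follow}, because $d_i^{(j)}/n_i\le N^2$. Hence, on $\E_2$, a single sequence in $\mathcal U^L$ is consistent with the pulls of all arms that are tame, central throughout and never exposed in these batches.

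\emph{Step 3: a union bound over sequences.}
Fix any sequence in $\mathcal U^L$. Say that an arm \emph{wins} if it starts with $n<1/p$ or $|v|>\Lambda$, or one of its pull numbers is inconsistent with the sequence, or its increments are $H$-lopsided. Let $V_i$ be the least probability, over all adversaries, that arm $i$ wins given its own history so far. The consistent choices form a finite nonempty set, so $V_i$ is defined by backward induction. By Lemma~\ref{lem:single}, initially $V_i\ge p$.

Return to the actual process. Given the past and the pull numbers of the next batch, the new values $V_i$ are independent, and each has mean at least its old value. So $\prod_i(1-V_i/2)$ is a supermartingale. Its final value is $2^{-Z}$, where $Z$ is the number of winners. Thus $\bE\,2^{-Z}\le e^{-pN/2}$, and $\Pr[Z\le pN/2]\le e^{-pN/7}$. As $pN=N^{1-o(1)}$, with probability $1-o(1)$ there are more than $pN/2$ winners for every sequence, every $H$ and every $r\le M$.

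Apply this to the sequence from Step 2. At most $\varphi N+2\varphi N(L+1)+L\lceil\sqrt N\rceil<pN/2$ arms are not tame, not always central, or sometimes exposed. Some winner is none of these, and it can have won only by having $H$-lopsided increments.
\end{proof}

\para{Steering One Arm.}
It remains to prove Lemma~\ref{lem:single}. We adaptively make \emph{requests}, each an event about the rewards of the next few batches. A request has \emph{cost} $k$ if its conditional probability is at least $e^{-k}$. If the costs sum to $O(s^2)$ along every path on which the requests are granted, then by backward induction all are granted with probability $e^{-O(s^2)}$. The implicit constants below do not depend on $c_0$ or $C_0$.

Call $a_r(w,v)=\Lambda e^{u_r(w,v)}$ the \emph{load} of batch $r$ at $(w,v)$. A batch with load $a$ at the current state increases $w$ by an amount $\Delta w$ with
\begin{equation}\label{eq:load}
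\tfrac12\min\{a,\Lambda\}-\Lambda^{-7}\le\Delta w\le a+\Lambda^{-7}.
\end{equation}
Put $\eps=\Lambda^{-2}$ and $A=10e^{\kappa(2\kappa+4)}$, and let $\eta_0>0$ be a constant that is small in terms of $A$. Our requests will increase $|v|$ by only $O(s)$ in total, so $|v|\le3\Lambda$ throughout. There are two kinds of request.

\emph{Aiming.}
Suppose the adversary has chosen $d$ pulls with $\Delta w\ge\Lambda^{-5}$. The new value of $v$ has mean $v^\circ=ve^{-\Delta w/(2\Lambda)}$ and variance $\sigma^2\Lambda(1-e^{-\Delta w/\Lambda})=\Theta(\min\{\Delta w,\Lambda\})$. To \emph{aim at $v'$} is to request that it fall within $\eps$ of $v'$. For Gaussian rewards this costs
\[
O\Big(s+\frac{(v'-v^\circ)^2}{\min\{\Delta w,\Lambda\}}\Big).
\]
We aim only when this is $O(s^2)$. The Berry--Esseen error is $O(d^{-1/2})=O(\Lambda^3\sqrt p)$, so for large $C_0$ the same cost applies to Bernoulli rewards.

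\emph{Gliding.}
Let the state be $(w,v)$, and let $x=(w,\tilde v)$ with $|\tilde v-v|\le1$. Suppose a block of upcoming consecutive batches has total load at most $R$ at $x$, where $\eps^2\le R\le\eta_0$. Let $|D|\le2\kappa+1$ with $D^2=O(R)$. To \emph{glide by $D$} is to request that, after each batch of the block, $w$ has grown by some $t\le AR$ and the second coordinate is within $\sqrt R$ of
\begin{equation}\label{eq:tube}
v+D\min\{1,At/R\}.
\end{equation}
While this holds, all loads are within a factor $A/10$ of their values at $x$. By \eqref{eq:load}, batches that start from such states and have total load at least $R/4$ at $x$ increase $w$ by at least $R/A$.

A glide costs $O(1)$. To see this, it suffices to keep the second coordinate within $\sqrt R$ of \eqref{eq:tube} at all counts $n'$ with $t=\Lambda\ln(n'/n)\le AR$. Induction with \eqref{eq:load} then gives $t\le AR/10+\Lambda^{-6}$ throughout the block. The second coordinate at count $n'$ is $e^{-t/(2\Lambda)}(v+U)$, where $U=\sqrt{\Lambda/n}\,(S(n')-S(n))$. So it suffices that $|U-h|\le\sqrt R$, where
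\[
h=e^{t/(2\Lambda)}\big(v+D\min\{1,At/R\}\big)-v .
\]
Use the time variable $\Lambda(n'-n)/n\le2AR$. Then $h(0)=0$ and $\int(h')^2=O(R+D^2/R)=O(1)$. For a standard Brownian motion $\mathcal B$ on this time range, the Cameron--Martin formula, symmetry and scaling give
\[
\Pr\big[\sup|\sigma\mathcal B-h|\le\sqrt R/2\big]\ge e^{-\int(h')^2/(2\sigma^2)}\Pr\big[\sup|\sigma\mathcal B|\le\sqrt R/2\big]=\Omega(1).
\]
By Sakhanenko's inequality~\cite{Sak85,GZ10}, a centered i.i.d.\ walk with variance $\sigma^2$ and finite third moment can be coupled with $\mathcal B$ so that $\Pr[\max_{j\le k}|S(j)-\sigma\mathcal B(j)|\ge y]=O(k/y^3)$. We use $k=O(Rn/\Lambda)$ and $y=\frac12\sqrt{Rn/\Lambda}$, for which the error is $o(1)$.

\begin{proof}[Proof of Lemma~\ref{lem:single}]
We first show how to control the size of one increment. This lets the arm reach any value of $\ln n$ in an interval. We then show that the interval keeps doubling until the increments can be made lopsided.

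\emph{Step 1: controlling one increment.}
Fix a batch $k$, a target $J\in\mathbb R$ and $\eta\in[\eta_0/4,\eta_0]$. Define $v^*(w)$ by $u_k(w,v^*(w))=J$. For $r\le k$ let
\[
g_r(w)=\max\Big\{v\le v^*(w):\sum_{r\le j<k}a_j(w,v)\le\eta\Big\},\qquad R_r(w)=\sum_{r\le j<k}a_j(w,g_r(w)).
\]
If $R_r(w)<\eta$, then $g_r(w)=v^*(w)$. By admissibility, $v^*$ and $g_r$ are $\kappa^2$-Lipschitz, and $\ln R_r$ is $2\kappa^3$-Lipschitz for $r<k$. Say that the arm is \emph{on track} before batch $r$ if $|v-g_r(w)|\le5\sqrt{R_r(w)}+\eps$.

\smallskip
\noindent\emph{Claim.} If the arm is on track before batch $r$ and $v^*(w)-g_r(w)=O(s)$, then at cost $O(s^2)$ it arrives at batch $k$ with $u_k=J\pm O(\eps)$, and $w$ has grown by $O(s)$.
\smallskip

We proceed in stages while $R=R_r(w)>\eps^2$. Put $x=(w,g_r(w))$. Let $j$ be the first index such that batches $r,\dots,j$ have load at least $R/2$ at $x$. Put $h=g_{j+1}(w)-g_r(w)\ge0$, and note that $h=0$ unless $R=\eta$. The stage covers batches $r,\dots,j$ and ends at some $w'\le w+AR$. There are two cases.
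\begin{itemize}
\item Suppose $a_j(x)\le R/4$. The batches strictly between $j$ and $k$ have load at least $R/4$ at $x$, so $h\le\kappa\ln4$ and $R_{j+1}(w)\ge R/4$. Glide by $D=g_{j+1}(w)-v$ through batch $j$. Since $w'-w\ge R/A$, the new $v$ is within $\sqrt R+\kappa^2AR\le2\sqrt R$ of $g_{j+1}(w')$. Also $R_{j+1}(w')\ge R/5$, so the arm is on track.
\item Suppose $a_j(x)>R/4$. Glide by $0$ through batch $j-1$. Batch $j$ then has $R/A\le\Delta w\le AR$, and we aim it at $g_{j+1}(w')$. This point is within $h+O(\sqrt R)$ of $v^\circ$, so the cost is $O(s+h^2)$. The arm is again on track.
\end{itemize}
To bound the total cost, consider the nonnegative potential
\[
\Pi=2\kappa\big(v^*(w)-g_r(w)\big)+\ln\big(R_r(w)/\eps^2\big),
\]
which is initially $O(s)$. We have $R_{j+1}(w)\le e^{\kappa h}R/2$, and replacing $w$ by $w'$ changes $\Pi$ by at most $6\kappa^3A\eta_0$. So every stage except the last lowers $\Pi$ by at least $h+1/2$. In the last stage $h\le\Pi$. There are therefore $O(s)$ stages and $\sum h=O(s)$, and the total cost is $O(s^2)$.

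Once $R_r(w)\le\eps^2$, we have $|v-v^*(w)|\le6\eps$. Gliding by $0$ with $R=\eps^2$ through batch $k-1$ proves the claim.

\emph{Step 2: the first interval.}
Let $x$ be the initial state. If the total load at $x$ is at most $\eta_0$, glide by $0$ to the end; the increments sum to at most $1$ and are lopsided. Otherwise let $j$ be the first index such that batches $1,\dots,j$ have load above $\eta_0$ at $x$. We choose a point $x^\circ=(w^\circ,v^\circ)$ and parameters $r,k,\eta$ as follows.
\begin{enumerate}
\item[(i)] Suppose each of batches $1,\dots,j$ has load below $\eta_0/4$ at $x$. Those among them that are preceded by load at least $\eta_0/4$ carry load at least $\eta_0/2$. One of them, $k$, thus has load at least $\eta_0/(2L)$. Let $\eta$ be the load preceding it, $r=1$ and $x^\circ=x$.
\item[(ii)] Otherwise let $i\le j$ be the first batch with load at least $\eta_0/4$ at $x$. Glide by $0$ through batch $i-1$, with $R=\eta_0$. Batch $i$ then has $\Delta w\ge\eta_0/A$. Once its pull number is chosen, let $x^\circ$ be the mean of the next state. If the later batches have total load at most $\eta_0$ at $x^\circ$, aim at $v^\circ$ and glide to the end; the increments are lopsided. If not, let $k>i$ be the first batch with $a_k(x^\circ)\ge\eta_0/L$, and let $\eta=\eta_0$ and $r=i+1$.
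\end{enumerate}
In both cases batches $r,\dots,k-1$ have load at most $\eta$ at $x^\circ$, and $u_k(x^\circ)\ge-3s$. Let $J_0=\max\{u_k(x^\circ),3s\}$. For every target $J\in[J_0,J_0+4s]$,
\[
v^\circ\le g_r(w^\circ)\le v^*(w^\circ)\le v^\circ+10\kappa s .
\]
In case (i) we have $g_r(w^\circ)=v^\circ$, so the arm is on track. In case (ii) we put it on track by aiming batch $i$ at $g_r(w^\circ)$, at cost $O(s^2)$. By the claim, batch $k$ then brings $\ln n$ to within $O(s/\Lambda)$ of $w^\circ/\Lambda+\ln(1+e^J)$. As $J$ varies, these values cover an interval $I_0$ of length $3s$.

Say that $y$ is \emph{reachable at batch $r$} if our requests can ensure that batch $r$ has increment at least $2s$ and brings $\ln n$ to $y\pm O(s/\Lambda)$, with no request yet made on the rewards of batch $r$. Every point of $I_0$ is reachable at batch $r_0=k$, at cost $O(s^2)$.

\emph{Step 3: one further jump.}
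Define $f_j$ by $u_j(\Lambda f_j,0)=0$. Then $u_j(\Lambda y,0)$ has the sign of $f_j-y$, and
\begin{equation}\label{eq:front}
|u_j(\Lambda y,0)|\ge\Lambda|f_j-y|/\kappa .
\end{equation}
Let $y$ be reachable at batch $r$. Let $r'>r$, and suppose $f_j\le y-s/(3L)$ for all $r<j<r'$. Aim batch $r$ at the point $v'$ with $u_{r'}(w,v')=u_{r'}(\Lambda y,0)$, where $w=\Lambda y\pm O(s)$ is the new first coordinate. Here $|v'|=O(s)$ and $|v^\circ|\le3\Lambda e^{-s}=3$, so the cost is $O(s)$.

By \eqref{eq:front}, each batch $j$ in between now has $u_j\le-s/(3\kappa c_0)+O(s)\le-6s$ if $c_0$ is small. Their total load is at most $\eps^2$, and we glide by $0$ through them with $R=\eps^2$. The increment of batch $r'$ is then within $O(\eps)$ of
\[
\iota(y)=\ln\big(1+e^{u_{r'}(\Lambda y,0)}\big).
\]
So $y+\iota(y)$ is reachable at batch $r'$, provided $\iota(y)\ge3s$. We will use this step $O(s)$ times, so the added errors total $O(s\eps)=o(s/\Lambda)$. Similarly, if $f_j\le y-s/(3L)$ for all $j>r$, we can aim at $0$ and glide to the end.

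\emph{Step 4: doubling the interval.}
Suppose every point of $I_m=[b_m,b_m+\lambda_m]$ is reachable at batch $r_m$, where $\lambda_m=3s\cdot2^m$. There are only $L$ points $f_j$. So some $y$ in the left half of $I_m$ is at distance at least $\lambda_m/(8L)\ge s/(3L)$ from all of them. Let $r'$ be the first batch after $r_m$ with $f_{r'}>y$. There are three cases.
\begin{enumerate}
\item[(a)] There is no such batch. We send the arm to $y$ and glide to the end.
\item[(b)] $u_{r'}(\Lambda y,0)\ge H+1$. We send the arm to $y$, and by Step 3 batch $r'$ has increment at least $H$.
\item[(c)] $u_{r'}(\Lambda y,0)<H+1$. By \eqref{eq:front}, for small $c_0$,
\[
100\lambda_m\le u_{r'}(\Lambda y,0)<H+1\qquad\text{and}\qquad f_{r'}-y\le3\kappa\le\lambda_m/2 .
\]
Thus $[y,f_{r'}]\subseteq I_m$, and Step 3 applies with the same $r'$ to every $y'$ in this segment. The continuous map $y'\mapsto y'+\iota(y')$ is at least $b_m+100\lambda_m$ at $y$, and at most $b_m+\lambda_m+\ln2$ at $f_{r'}$. Its image therefore contains $I_{m+1}=[b_m+2\lambda_m,b_m+4\lambda_m]$. Points mapped into $I_{m+1}$ have $\iota(y')\ge\lambda_m\ge3s$. So all of $I_{m+1}$ is reachable at batch $r_{m+1}=r'$, and we repeat.
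\end{enumerate}
Case (c) requires $\lambda_m<(H+1)/100$, so after $O(s)$ rounds we reach (a) or (b). The construction depends only on $u_1,\dots,u_L$ and the choices of Step 2. We can therefore trace the final point back to a target $J$ before any request that depends on $J$ is made. The total cost is $O(s^2)$.

In case (b) the increments are lopsided. Suppose case (a) occurs in round $m$, and omit the increments of batch $k$ and, in case (ii), of batch $i$. If $m=0$, the rest sum to at most $1$. Otherwise they sum to at most
\[
1+b_m+\lambda_m-b_0\le1+6\lambda_{m-1}\le1+0.06(H+1)\le H/10 .
\]
The increments are again lopsided. Taking $C_0$ large completes the proof.
\end{proof}

\section{Concluding Remarks}

With polynomially many arms and a constant variance parameter, Gaussian Thompson sampling needs a factor $\Theta(\log N)$ more batches than elimination to reach nearly minimax regret. Adaptive batch sizes do not remove this factor. The two-arm tradeoffs of~\cite{KZ21} therefore cannot extend to general $N$ for the unpruned algorithms with constant $\alpha$. Our constants are large, so this does not conflict with their experiments on up to 588 arms.

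Three questions remain. Corollary~\ref{cor:dep} leaves a gap of $\log\log T$ in the number of batches. The two parts of Theorem~\ref{thm:indep} need not match when $N=T^{o(1)}$. Finally, our lower bounds do not cover Beta posteriors, pruning, or a variance parameter that grows with $T$.

\end{document}
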